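# Local optimal solutions of inverse programming problems under polyhedral approximation

Claude

*Autonomous unpublished manuscript*

In an inverse programming problem the leader chooses the follower's linear objective from an affine subspace. We ask whether a curved feasible set of the follower can be replaced by polytopes so that, for almost all data, local optimal solutions accumulate only at stationary points. No sequence of polytopes achieves this if the subspace is a line and the follower's optimal value function is $C^3$, with Hessian of rank at least two, on some open set. For the unit ball in $\mathbb R^m$, $m\ge3$, a random line and a random linear objective (all data Gaussian), every sequence has local optimal solutions near a given nonstationary point with asymptotic probability at least $1-2^{2-m}$. Spherical grids attain this constant. For subspaces of higher dimension we compute the exact probability for these grids.

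*Keywords:* Bilevel programming; Inverse optimization; Polyhedral approximation; Local optimal solutions

*Mathematics Subject Classifications:* 90C31; 90C26; 52A27

## 1. Introduction

An inverse programming problem is a bilevel problem in which the leader selects data of the follower's problem and is interested only in the follower's answer. Let $K\subset\mathbb R^m$, $m\ge 3$, be nonempty, compact and convex. The follower solves

$$\Psi_K(c):=\operatorname*{argmax}_y\{c^\top y: y\in K\}. \tag{1}$$

The leader chooses $c$ in an affine subspace $\mathcal C$ of dimension $k\geq1$, with direction space $L=\mathcal C-\mathcal C$. For a continuously differentiable function $f:\mathbb R^m\to\mathbb R$, the leader's problem is

$$\min\{f(y):y\in M(K)\},\qquad M(K):=\bigcup_{c\in\mathcal C}\Psi_K(c). \tag{2}$$

Following Dempe, Dutta and Lohse [9, Definitions 2.1 and 2.2], we measure local optimality in the variable $y$ alone. A local optimal solution is thus a local minimizer of $f$ on $M(K)$.

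*Remark 1.1* In suitable coordinates $y=(x,z)$ we have $\mathcal C=\{(t,d):t\in\mathbb R^k\}$. By Lagrangian duality, over the interior of the projection of $K$ onto the $x$-space, $M(K)$ is the feasible set of an ordinary bilevel problem: the leader chooses $x$, and the follower maximizes $d^\top z$ subject to $(x,z)\in K$. The notion of local optimality is then the usual one.

For a linear lower level satisfying a rank condition, an optimality test running in polynomial time is given in [9, Section 2.2] and [10]. The nonlinear case in [9, Section 2.3] needs additional assumptions, and [9, Example 2.1] shows where the linear argument breaks down. It is tempting to avoid these difficulties by replacing $K$ with a nearby polytope. Our question is whether, for a good choice of polytopes, the resulting local optimal solutions say anything about local optimality in (2).

Let $h(c)=\max\{c^\top y:y\in K\}$. We assume throughout that $h$ is of class $C^3$ on an open set $U$. For $c\in U$, problem (1) has the unique solution $y(c)=\nabla h(c)$. Put

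$$H(c)=\nabla^2h(c),\qquad r(c)=\operatorname{rank}H(c).$$

If $c\in\mathcal C\cap U$ and $y(c)$ is a local optimal solution, then

$$v^\top H(c)\nabla f(y(c))=0\qquad\forall v\in L. \tag{3}$$

We call $c$ *stationary* if (3) holds.

An *approximating sequence* consists of polytopes $P_j$ whose Hausdorff distance from $K$ is at most $\varepsilon_j$, where $0<\varepsilon_j\to0$. Nothing else is required of the polytopes. For $W\subseteq\mathcal C$, let $\mathcal N_j(W)$ be the number of local minimizers of $f$ on $M(P_j)$ that belong to $\bigcup_{c\in W}\Psi_{P_j}(c)$.

*Definition 1.1* A point $\bar c\in\mathcal C\cap U$ is a *trap* of the sequence if, for each neighborhood $W$ of $\bar c$ in $\mathcal C$, we have $\mathcal N_j(W)\ge1$ for all large $j$. A trap is *spurious* if it is not stationary.

If $\bar c$ is a trap, then $y(\bar c)$ is a limit of local optimal solutions of the approximating problems.

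In section 2 we show that, for $k=1$, spurious traps cannot be avoided where $r\ge2$. Along a subsequence and on almost every line, such a point $\bar c$ is a spurious trap with probability at least $1-2^{1-r(\bar c)}$ when $f$ is linear with a suitably normalized Gaussian gradient (Theorem 2.2). For almost every linear $f$, every stationary point with $r\ge2$ is a limit of spurious traps (Corollary 2.1). In both cases the number of local optimal solutions grows at least like $\varepsilon_j^{-1/2}$. In section 3 we show that the constant and the exponent are best possible for the ball, and we treat two classes of sequences for arbitrary $k$. We do not prove a lower bound for all sequences when $k\ge2$.

Stability results for bilevel problems, such as [13], mainly concern optimal values and global solutions. Beck et al. [3] show that small errors in a nonconvex lower level can move the global solution far away. Particular linear bilevel problems with many local solutions have long been known [8], and with one leader variable a local solution can be computed in polynomial time [16]. Our results concern a convex lower level and every possible choice of polytopes.

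The closest earlier work comes from convex geometry. For $k=1$ the set $M(K)$ is one half of a shadow boundary of $K$. The mean length of the shadow boundaries of a polytope is a fixed multiple of its mean width, and for polytopes near the ball it stays above the length of a great circle; see Steenaerts [15] and Jottrand [11]. So these curves must zigzag on average. The expected number of their vertices is studied in [5], and concentration results for *random* polytopes are proved in [6,12]. We need more: the distribution of edge directions on almost every single curve, for arbitrary polytopes. This is Theorem 2.1, which appears to be new. Its proof uses a second moment argument of the kind familiar from projection theorems [14]. The use of the Brascamp–Lieb inequality on half-lines to estimate a cone follows Ball [2].

## 2. The case of one parameter

### 2.1. *The distribution of the edges*

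The first lemma does not involve $\mathcal C$ and will also be used in section 3. Let $h_j$ be the support function of $P_j$.

LEMMA 2.1 *For each compact set $Q\subset U$ there is $\kappa$ such that $\|y-y(c)\|\le\kappa\sqrt{\varepsilon_j}$ for all large $j$, all $c\in Q$ and all $y\in\Psi_{P_j}(c)$.*

*Proof* We have $|h_j(c)-h(c)|\le\varepsilon_j\|c\|$. For a unit vector $w$ and $s=\sqrt{\varepsilon_j}$,

$$s\,w^\top y\le h_j(c+sw)-h_j(c)\le s\,w^\top y(c)+O(s^2)+O(\varepsilon_j),$$

uniformly in $c\in Q$ and $w$. Divide by $s$. ∎

Let $S$ be the unit sphere. A directed edge $e=(p,q)$ of $P_j$ has length $\ell_e$, direction $u_e=(q-p)/\ell_e$ and normal cone

$$N_e=\{c: p,q\in\Psi_{P_j}(c)\}\subset u_e^\perp .$$

This cone has dimension $m-1$. Let $\sigma_e$ be Lebesgue measure on it. On $U\times S$ define

$$\mu_j=\sum_e\ell_e\,\sigma_e\otimes\delta_{u_e},$$

where each edge occurs with both directions.

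When $N_e$ is crossed in the direction $u_e$, the gradient of $h_j$ jumps by $\ell_eu_e$. Hence the distributional Hessian of $h_j$ is $\frac12\sum_e\ell_eu_eu_e^\top\sigma_e$. For smooth $\varphi$ with compact support in $U$ we obtain

$$\int\varphi(c)\,uu^\top d\mu_j(c,u)=2\int h_j\nabla^2\varphi\,dc\longrightarrow2\int\varphi H\,dc .$$

Taking traces shows that the $\mu_j$ are locally uniformly bounded. After passing to a subsequence, they converge vaguely (that is, against continuous functions with compact support) to a measure $\mu$ with first marginal $2\operatorname{tr}H(c)\,dc$. Disintegrate it as $\mu=dc\,\mu_c(du)$, with $\mu_c(S)=2\operatorname{tr}H(c)$. For almost every $c\in U$,

$$\mu_c\ \text{is even},\qquad\int uu^\top d\mu_c(u)=2H(c). \tag{4}$$

Now let $\mathcal C=\{c+tv:t\in\mathbb R\}$ and $T=\{t:c+tv\in U\}$. The words "almost every line" refer to Lebesgue measure for $(c,v)$.

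Almost every line misses the normal cones of all faces of dimension at least two of all $P_j$, and satisfies $u_e^\top v\ne0$ for all edges. Then $M(P_j)$ is a polygonal path along which $v^\top y$ increases strictly. Its directed edges are those with $u_e^\top v>0$ whose normal cone meets the line, say at $t=t_e$. On $T\times S$ put

$$\nu_j^{c,v}=\sum_{e\text{ on the path}}\ell_e\,(u_e^\top v)\,\delta_{(t_e,u_e)},\qquad \nu^{c,v}=dt\,(u^\top v)_+^2\,\mu_{c+tv}(du).$$

The mass that $\nu_j^{c,v}$ assigns to a piece of the path is the increase of $v^\top y$ along it. In particular, the total mass is at most $\|v\|\operatorname{diam}P_j$.

THEOREM 2.1 *Along a further subsequence, $\nu_j^{c,v}$ converges vaguely to $\nu^{c,v}$ for almost every $(c,v)$.*

*Proof* Fix $\varphi\in C_c(U\times S)$ and set

$$X_j(c,v)=\int\varphi(c+tv,u)\,d\nu_j^{c,v}(t,u).$$

Define $X$ in the same way from $\nu^{c,v}$. Let $\omega\in C_c(\mathbb R^m\times(\mathbb R^m\setminus\{0\}))$. On the support of $\omega$, the functions $X_j$ and $X$ are uniformly bounded, and only $t$ in a fixed bounded interval contribute.

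(i) *First moments.* For fixed $v$, the substitution $c=p-tv$ with $p\in N_e$ has Jacobian $|u_e^\top v|$. Therefore

$$\int\omega X_j\,dc\,dv=\int\varphi(p,u)\left[\iint\omega(p-tv,v)(u^\top v)_+^2\,dt\,dv\right]d\mu_j(p,u).$$

The bracket is continuous in $(p,u)$, and the same formula holds for $X$ and $\mu$. Thus $\int\omega X_j\to\int\omega X$.

(ii) *Pairs of distant edges.* Let $\chi:\mathbb R\to[0,1]$ be continuous, zero on $[-\delta,\delta]$ and equal to one outside $[-2\delta,2\delta]$. Put

$$Y_j(c,v)=\iint\chi(t-s)\,\varphi(c+sv,u)\,\varphi(c+tv,u')\,d\nu_j^{c,v}(s,u)\,d\nu_j^{c,v}(t,u'),$$

and define $Y$ correspondingly. For two edges $e,e'$, use as new variables $s\neq t$ and the points $p=c+sv\in N_e$, $q=c+tv\in N_{e'}$. For fixed $s,t$, the linear map $(c,v)\mapsto(c+sv,c+tv)$ has determinant $(t-s)^m$. Each of the two hyperplane crossings contributes a factor as in (i). Hence

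$$dc\,dv=|t-s|^{-m}\,|u_e^\top v|\,|u_{e'}^\top v|\,d\sigma_e(p)\,d\sigma_{e'}(q)\,ds\,dt .$$

It follows that

$$\int\omega Y_j\,dc\,dv=\iint\varphi(p,u)\,\varphi(q,u')\,G(p,u,q,u')\,d\mu_j(p,u)\,d\mu_j(q,u'),$$

where, with $v=(q-p)/(t-s)$ and $c=p-sv$,

$$G=\iint\frac{\chi(t-s)}{|t-s|^m}\,\omega(c,v)\,(u^\top v)_+^2\,(u'^\top v)_+^2\,ds\,dt .$$

The function $G$ is continuous, because $|t-s|\geq\delta$ and $s,t$ are locally bounded on the support of the integrand. The same formula holds for $Y$ and $\mu$. Since $\mu_j\otimes\mu_j\to\mu\otimes\mu$ vaguely, we get $\int\omega Y_j\to\int\omega Y$.

(iii) *Pairs of close edges.* Let $(c,v)\in\operatorname{supp}\omega$ and $\varphi(c+sv,u)\ne0$. For small $\delta$, the segment $c+[s-2\delta,s+2\delta]v$ lies in a fixed compact subset of $U$. The mass $\nu_j^{c,v}([s-2\delta,s+2\delta]\times S)$ is the increase of $v^\top y$ between two points that are optimal over $P_j$ at the ends of this segment. By Lemma 2.1 it is $O(\delta+\sqrt{\varepsilon_j})$. Consequently, uniformly on the support of $\omega$,

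$$|X_j^2-Y_j|=O(\delta+\sqrt{\varepsilon_j}),\qquad |X^2-Y|=O(\delta).$$

Letting first $j\to\infty$ and then $\delta\to0$, we obtain $\int\omega X_j^2\to\int\omega X^2$ from (ii).

(iv) By uniform boundedness and approximation in $L^1$, step (i) also gives $\int\omega XX_j\to\int\omega X^2$. Hence $\int\omega(X_j-X)^2\to0$ for every $\omega$. A diagonal subsequence converges almost everywhere for all $\varphi$ in a countable dense family. Since the masses are bounded, it does so for all $\varphi\in C_c(U\times S)$. Every function in $C_c(T\times S)$ has the form $\varphi(c+tv,u)$ for such a $\varphi$, which proves the theorem. ∎

### 2.2. *Spurious traps*

Fix the subsequence from Theorem 2.1. On a given line we abbreviate $H(c+tv)$ and $r(c+tv)$ by $H(t)$ and $r(t)$. Call the line *regular* if it is in general position as described above and

(a) $\nu_j^{c,v}\to\nu^{c,v}$ vaguely;

(b) for almost every $t\in T$, the measure $\mu_{c+tv}$ satisfies (4) and vanishes on $v^\perp$;

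(c) $H(t)v\ne0$ whenever $r(t)\ge2$.

Almost every line is regular. Property (b) follows from Fubini's theorem, because each $\mu_p$ vanishes on $v^\perp$ for almost every $v$. For (c), the pairs $(p,v)$ with $r(p)\ge2$ and $H(p)v=0$ lie in countably many $C^1$ manifolds of dimension $2m-2$. The corresponding pairs $(p-tv,v)$ therefore form a null set.

For a regular line write $\nu=\nu^{c,v}$, $A=\operatorname{supp}\nu$ and $A(t)=\{u:(t,u)\in A\}$.

LEMMA 2.2 *On a regular line, for every $t_0\in T$ there are finitely many $u_i\in A(t_0)$ and $w_i>0$ with*

$$H(t_0)=\sum_iw_iu_iu_i^\top. \tag{5}$$

*For $t_0$ outside a null set $T_0$, they can be chosen so that $u_i^\top v>0$ and $\nu((t_0,t_0+\delta)\times B)>0$ for all $\delta>0$ and all neighborhoods $B$ of $u_i$.*

*Proof* Take a countable base of the open hemisphere $S_+=\{u\in S:u^\top v>0\}$. For each member $B$ let $T_B=\{t:\mu_{c+tv}(B)>0\}$. Almost every $t_0$ has the properties in (b) and is a Lebesgue density point of each $T_B$ containing it. For such $t_0$,

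$$H(t_0)=\int_{S_+}uu^\top d\mu_{c+t_0v}(u),$$

and every $u\in S_+\cap\operatorname{supp}\mu_{c+t_0v}$ has the additional properties claimed. In particular it belongs to $A(t_0)$. In finite dimensions, the mean of a probability measure lies in the convex hull of any set carrying the measure. Carathéodory's theorem now gives (5) with at most $m(m+1)/2$ terms.

For arbitrary $t_0$, approximate it by such points and pass to the limit. This is possible because $A$ is closed in $T\times S$ and $\sum_i w_i=\operatorname{tr}H$ stays bounded. ∎

LEMMA 2.3 *Let $\bar c=c+t_0v$, $t_0\in T$, lie on a regular line, and put $a=\nabla f(y(\bar c))$. If some $u\in A(t_0)$ satisfies*

$$(a^\top u)\,(a^\top H(t_0)v)<0,$$

*then for every neighborhood $W$ of $\bar c$ in $\mathcal C$*

$$\liminf_{j\to\infty}\sqrt{\varepsilon_j}\;\mathcal N_j(W)>0. \tag{6}$$

*Proof* Suppose $a^\top H(t_0)v>0>a^\top u$. In the other case, traverse the paths backwards. Choose a compact interval $I$ around $t_0$, an open neighborhood $B$ of $u$ and $\beta>0$ such that

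- $c+Iv\subset W\cap U$;
- $f(y(c+tv))$ increases on $I$;
- $\nabla f(y)^\top u'\le-\beta$ for all $u'\in B$ and all $y$ in a neighborhood of $y(c+Iv)$.

Let $F_j$ be the function $f$ along the arc of $M(P_j)$ belonging to $I$, parametrized by arc length. By Lemma 2.1, for large $j$ its negative variation is at least

$$\beta\sum_{t_e\in I,\ u_e\in B}\ell_e\ \ge\ \frac{\beta}{\|v\|}\,\nu_j^{c,v}(\operatorname{int}I\times B).$$

Since $\nu(\operatorname{int}I\times B)>0$, this is at least some $\gamma>0$ for all large $j$.

On the other hand, Lemma 2.1 and the monotonicity of $f(y(c+tv))$ give a constant $\kappa'$ with

$$F_j(s)-F_j(s')\le\kappa'\sqrt{\varepsilon_j}\qquad\text{whenever } s<s'.$$

Every local minimizer of $F_j$ in the interior of the arc is a local minimizer of $f$ on $M(P_j)$. Suppose that there are $n<\infty$ of them. They cut the arc into $n+1$ pieces without interior local minimizers. On each piece $F_j$ first increases and then decreases, so its negative variation there is at most $\kappa'\sqrt{\varepsilon_j}$. Thus $(n+1)\kappa'\sqrt{\varepsilon_j}\ge\gamma$. ∎

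We shall use the Brascamp–Lieb inequality [7] in the form given by Ball [1]. If $b_i\in\mathbb R^m$ are unit vectors, $\alpha_i>0$ and $\sum_i\alpha_ib_ib_i^\top$ is the identity, then for nonnegative integrable functions $g_i$

$$\int_{\mathbb R^m}\prod_ig_i(b_i^\top x)^{\alpha_i}\,dx\le\prod_i\Big(\int_{\mathbb R}g_i\Big)^{\alpha_i}. \tag{7}$$

THEOREM 2.2 *Every approximating sequence has a subsequence with the following property. For almost every line $\mathcal C$ and every $\bar c\in\mathcal C\cap U$ with $r(\bar c)\ge2$, there is a polyhedral cone $\Gamma$, independent of $f$, such that:*

(i) *If $\bar c$ is not stationary and $\nabla f(y(\bar c))\notin\Gamma\cup(-\Gamma)$, then $\bar c$ is a spurious trap and (6) holds.*

(ii) *If $a$ is a centered Gaussian vector with positive definite covariance $\Sigma$, then*

$$\Pr[a\in\Gamma]\le2^{-\rho},\qquad \rho=\frac{\operatorname{tr}(\Sigma H(\bar c))}{\lambda_{\max}(\Sigma H(\bar c))}.$$

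*Hence, for $f(y)=a^\top y$, the point $\bar c$ is a spurious trap with probability at least $1-2^{1-\rho}$. Here $\rho>1$, and $\rho=r(\bar c)$ if the nonzero eigenvalues of $\Sigma H(\bar c)$ are equal.*

*Proof* Take a regular line and the decomposition (5) at $\bar c$. Put

$$\Gamma=\{a:a^\top u_i\ge0\ \ \forall i\}.$$

(i) If $a\notin\Gamma\cup(-\Gamma)$, the numbers $a^\top u_i$ take both signs. One of them has the sign opposite to that of $a^\top H(\bar c)v\ne0$, and Lemma 2.3 applies.

(ii) Write $a=\Sigma^{1/2}\xi$ with $\xi$ standard normal, and let $b_i$ be the unit vector in the direction $\Sigma^{1/2}u_i$. By (5),

$$\frac{\Sigma^{1/2}H(\bar c)\Sigma^{1/2}}{\lambda_{\max}(\Sigma H(\bar c))}=\sum_i\alpha_ib_ib_i^\top,\qquad\alpha_i>0,\qquad\sum_i\alpha_i=\rho .$$

The eigenvalues of this matrix are at most one, so we can add further terms of the same form to obtain the identity. In (7), take for $g_i$ the standard normal density, restricted to $[0,\infty)$ for the original terms and unrestricted for the added ones. The left-hand side is then $\Pr[b_i^\top\xi\ge0\text{ for all original }i]=\Pr[a\in\Gamma]$. The right-hand side is $2^{-\rho}$.

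Finally, by (c), the point $\bar c$ is stationary with probability zero. ∎

*Remark 2.1* Let $K$ be semialgebraic, and suppose that its extreme points form a set of dimension at least two. Then $h$ is $C^3$ on a dense open semialgebraic set $U$. The closure of $y(U)$ contains all exposed points, and hence all extreme points. So $r\ge2$ on a nonempty open set, and Theorem 2.2 applies to every approximating sequence of $K$.

The theorem leaves a small chance that a given point is not a trap. Near stationary points, and thus near the true local optimal solutions, traps occur almost surely.

COROLLARY 2.1 *Along the same subsequence, the following holds for almost every line and almost every $a$, with $f(y)=a^\top y$. If $\bar c$ is stationary and $r(\bar c)\ge2$, then every neighborhood $W$ of $\bar c$ in $\mathcal C$ contains a set of spurious traps of positive length, and (6) holds.*

*Proof* Fix a regular line and put $\psi_a(t)=a^\top H(t)v$. By (c),

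$$R=\{(t,a):t\in T,\ r(t)\ge2,\ \psi_a(t)=0\}$$

is a $C^1$ manifold of dimension $m$. Consider the projection $(t,a)\mapsto a$ on $R$. Its critical points are the points with $\psi_a'(t)=0$, and by Sard's theorem their image is a null set. The subsets of $R$ on which $t\in T_0$ or $H(t)a=0$ are null in $R$; for the second one we use $r(t)\geq 2$. Their images are therefore null as well.

Let $a$ lie outside these three images, and let $(t_0,a)\in R$. With the decomposition from the second part of Lemma 2.2,

$$0=\psi_a(t_0)=\sum_iw_i\,(a^\top u_i)(u_i^\top v),\qquad u_i^\top v>0.$$

Since $H(t_0)a\neq0$, not all $a^\top u_i$ vanish, so they take both signs. Since $\psi_a'(t_0)\ne0$, the function $\psi_a$ has a constant nonzero sign on $(t_0,t_0+\delta)$ for small $\delta$. Choose $i$ and a neighborhood $B$ of $u_i$ on which $a^\top u$ has the opposite sign.

We have $\nu((t_0,t_0+\delta)\times B)>0$, and the first marginal of $\nu$ is absolutely continuous. Hence $A(t)\cap B\neq\emptyset$ for a set of $t\in(t_0,t_0+\delta)$ of positive measure. Lemma 2.3 applies at each of these points. ∎

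### 2.3. *The case of the ball*

For the ball we can give a statement without subsequences.

COROLLARY 2.2 *Let $K$ be the unit ball in $\mathbb R^m$, $m\ge3$. Let $c,v,a$ be independent standard normal vectors, $\mathcal C=c+\mathbb Rv$ and $f(y)=a^\top y$. Almost surely, $c$ is not stationary and (2) has at most one local optimal solution. However, for every approximating sequence:*

(i) *for every $\delta>0$,*
$$\liminf_{j\to\infty}\Pr\big[\mathcal N_j(c+(-\delta,\delta)v)\ge1\big]\ge1-2^{2-m};$$

(ii) *for every sequence $\gamma_j\to0$,*
$$\Pr\big[\mathcal N_j(\mathcal C)\ge\gamma_j\,\varepsilon_j^{-1/2}\big]\to1 .$$

*Proof* Here $U=\mathbb R^m\setminus\{0\}$, and $H(c)$ is $\|c\|^{-1}$ times the orthogonal projection onto $c^\perp$. Thus $\rho=r=m-1$. The set $M(K)$ is an open half of a great circle. Almost surely it contains exactly one of the two antipodal critical points of $f$ on that circle, and this point is not $y(c)$.

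The events in (i) and (ii) are semialgebraic in $(c,v,a)$, hence measurable. Start with a subsequence that realizes the lower limit of the probabilities in question, and refine it as in Theorem 2.2. Fatou's lemma, applied first in $a$ and then in $(c,v)$, gives (i) from Theorem 2.2 and (ii) from Corollary 2.1. ∎

## 3. The case of several parameters

In this section $f(y)=a^\top y$, $0\notin\mathcal C$ and $E=\operatorname{span}\mathcal C$. For a polytope $P$, the set $M(P)$ is a finite union of faces. Call a directed edge $e$ *descending* if $a^\top u_e<0$. A vertex in $M(P)$ is a local optimal solution if and only if no descending edge contained in $M(P)$ starts there. Indeed, the tangent cone of a face at a vertex is generated by its edges. Consequently, from each vertex in $M(P)$ a descending path in $M(P)$ leads to a local optimal solution.

### 3.1. *Spherical grids*

Let $K$ be the unit ball. Define spherical coordinates $z(\theta)=z^m$ by

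$$z^1=1,\qquad z^{i+1}=(z^i\cos\theta_i,\ \sin\theta_i),\qquad i=1,\dots,m-1,$$

where $\theta_1\in\mathbb R/2\pi\mathbb Z$ and $|\theta_i|\le\pi/2$ for $i\ge2$. Let $P_N$ be the convex hull of the points $z(\theta)$ whose angles are all multiples of $\pi/(2N)$. These points are $O(1/N)$-dense in $S$, so we may take $\varepsilon_N$ proportional to $N^{-2}$. Composing regular polygons in this way is the principle behind the approximation of Ben-Tal and Nemirovski [4].

Fix $\bar c\in\mathcal C$ with $(\bar c_1,\bar c_2)\neq0$, and put $\bar y=\bar c/\|\bar c\|$. The normalized partial derivatives of $z$ at $\bar y$ form an orthonormal basis $\tau_1,\dots,\tau_{m-1}$ of $\bar y^\perp$.

LEMMA 3.1 *For each $\eta>0$ there is a neighborhood of $\bar y$ such that, for large $N$, every edge of $P_N$ meeting it has length of order $1/N$ and a direction within $\eta$ of one of the vectors $\pm\tau_i$.*

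*Proof* By Lemma 2.1 with $Q=S$, a unit vector $c$ exposing such an edge is close to $\bar y$. The maximum of $c^\top z(\theta)$ over the grid is obtained from the recursion

$$s_1=c_1,\qquad s_{i+1}=\max_{\theta_i}\,(s_i\cos\theta_i+c_{i+1}\sin\theta_i).$$

The numbers $s_2\le s_3\le\dots$ are bounded away from zero. Hence the set $\Theta_i$ of maximizers in step $i$ consists of one grid angle or two neighboring ones, and $\cos\theta_i>0$ on $\Theta_i$ for $i\ge2$ and large $N$. The maximizing grid points are therefore exactly those in $\Theta_1\times\dots\times\Theta_{m-1}$.

All grid points lie on $S$, so an edge contains exactly two of them. These two differ by one step in one angle, and the assertion follows. ∎

Assume that $a^\top\tau_i\ne0$ for all $i$, and put

$$D=\operatorname{cone}\{-\operatorname{sign}(a^\top\tau_i)\,\tau_i:\ i=1,\dots,m-1\},\qquad V=E\cap\bar y^\perp .$$

Thus $D$ is an orthant in $\bar y^\perp$. The space $V$ is the tangent space of $M(K)$ at $\bar y$, and it equals the orthogonal projection of $L$ onto $\bar y^\perp$.

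THEOREM 3.1 *Consider the grids $P_N$ under these assumptions, with $1\le k\le m-1$.*

(i) *If $V\cap D=\{0\}$, then $\bar c$ is a trap.*

(ii) *If $V$ meets the relative interior of $D$, then $\mathcal N_N(W)=0$ for some neighborhood $W$ of $\bar c$ and all large $N$.*

(iii) *If $\bar c,v_1,\dots,v_k,a$ are independent standard normal vectors and $\mathcal C=\bar c+\operatorname{span}\{v_1,\dots,v_k\}$, then almost surely (i) or (ii) applies, and*

$$\Pr[\bar c\text{ is a spurious trap}]=2^{2-m}\sum_{i=k}^{m-2}\binom{m-2}{i}. \tag{8}$$

*Proof* (i) Suppose that $\mathcal N_N(W)=0$ for some neighborhood $W$ and infinitely many $N$. The map $c\mapsto c/\|c\|$ is a homeomorphism from $\mathcal C$ onto an open subset of $E\cap S$. By Lemma 2.1, for small $\delta$ and these $N$, once they are large, there is no local optimal solution within distance $\delta$ of $\bar y$. A descending path in $M(P_N)$ that starts at a vertex of $\Psi_{P_N}(\bar c)$ must therefore reach distance $\delta$ from $\bar y$.

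Let $\Delta$ be the convex hull of the generators of $D$. For small $\eta>0$, let $D_\eta$ be the closed convex cone generated by the closed $\eta$-neighborhood of $\Delta$. If $\delta$ is small enough, Lemma 3.1 shows that all edge directions of the path belong to $D_\eta$ until it reaches distance $\delta$. Letting $N\to\infty$, we obtain $z\in E\cap S$ with

$$\|z-\bar y\|=\delta,\qquad z-\bar y\in D_\eta .$$

As $\delta,\eta\to0$, the vectors $(z-\bar y)/\delta$ accumulate at a unit vector in $V\cap D$. This is a contradiction.

(ii) There is $v\in L$ with $(a^\top\tau_i)(v^\top\tau_i)<0$ for all $i$. By Lemma 3.1, for large $N$ all edges near $\bar y$ satisfy

$$(a^\top u_e)(v^\top u_e)<0. \tag{9}$$

Suppose that $y\in\Psi_{P_N}(c)$ is a local optimal solution, with $c\in\mathcal C$ close to $\bar c$ and $N$ large. It minimizes $f$ on the face $\Psi_{P_N}(c)$. By (9), $f$ is constant on no edge of this face, so $y$ is a vertex.

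The set of $t\ge0$ with $y\in\Psi_{P_N}(c+tv)$ is a closed interval. It is bounded, since otherwise $y\in\Psi_{P_N}(v)$, which Lemma 2.1 excludes because $v/\|v\|\ne\bar y$. Let $t^*$ be its right endpoint. The face $\Psi_{P_N}(c+t^*v)$ contains a vertex $q$ that is optimal for slightly larger $t$, and this vertex satisfies $v^\top q>v^\top y$. Hence the face has an edge starting at $y$ with $v^\top u_e>0$. This edge lies in $M(P_N)$ and is descending by (9), a contradiction.

(iii) Almost surely the standing assumptions hold and $\bar c$ is not stationary. Given $\bar c$ and $a$, the $m-1$ vectors

$$\xi_i=-\operatorname{sign}(a^\top\tau_i)\,(\tau_i^\top v_1,\dots,\tau_i^\top v_k)\in\mathbb R^k$$

are independent and standard normal. Case (ii) occurs exactly when they lie in an open half-space bounded by a hyperplane through the origin. Otherwise, being almost surely in general position, they lie in no such closed half-space, and case (i) occurs.

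By Wendel's theorem [17], $n$ independent standard normal vectors in $\mathbb R^k$ lie in such a half-space with probability $2^{1-n}\sum_{i<k}\binom{n-1}{i}$. Taking $n=m-1$ gives (8). ∎

The probability (8) is positive for every $k\le m-2$. If $m\to\infty$ and $k/m\to\alpha$, it tends to one for $\alpha<1/2$ and to zero for $\alpha>1/2$.

COROLLARY 3.1 *The constant $1-2^{2-m}$ in Corollary 2.2(i) cannot be increased, and the exponent of $\varepsilon_j$ in (6) cannot be improved.*

*Proof* For $k=1$, case (ii) of Theorem 3.1 has probability $2^{2-m}$. By Fatou's lemma for the complementary events,

$$\lim_{\delta\to0}\limsup_{N\to\infty}\Pr\big[\mathcal N_N(c+(-\delta,\delta)v)\ge1\big]\le1-2^{2-m}.$$

Almost surely $v^\top\tau_i\ne0$ and $a^\top\tau_i\neq0$ for all $i$. By Lemma 3.1, each edge of the path near $\bar y$ then increases $v^\top y$ by at least a constant times $1/N$, and all local optimal solutions there are vertices. So $\mathcal N_N(W)=O(N)=O(\varepsilon_N^{-1/2})$ for small $W$. ∎

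*Remark 3.1* The exceptional lines in section 2 cannot be dispensed with. If the line $\mathcal C$ lies in the plane of the first two coordinates, then $M(P_N)$ is an arc of a regular polygon inscribed in the unit circle, and there are no spurious traps. Polytopes may thus be adapted to one line, but by Theorem 2.2 not to almost all lines at once.

### 3.2. *Small perturbations*

We return to an arbitrary set $K$. The last result shows that the worst possible behavior is arbitrarily close to every approximating sequence.

THEOREM 3.2 *For every approximating sequence $P_j$ there are polytopes $Z_j$, contained in the ball of radius $\varepsilon_j$ around the origin, with the following property. For every affine subspace $\mathcal C\not\ni0$ and every $f(y)=a^\top y$ with $a\notin E$, each point of $\mathcal C\cap U$ is a trap of the sequence $P_j+Z_j$.*

*Proof* Let $\zeta_1,\zeta_2,\dots$ be dense in $\mathbb R^m\setminus\{0\}$, and put $Z_j=\delta_j\sum_{i\le j}[-\zeta_i,\zeta_i]$ with $\delta_j>0$ small enough.

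Fix $\bar c\in\mathcal C\cap U$ and a neighborhood $W$. Choose $k+1$ affine functions on $\mathcal C$ that are negative at $\bar c$ and are all nonpositive exactly on a simplex in the interior of $W$. Since $0\notin\mathcal C$, each has the form $c\mapsto\zeta^\top c$. Adding to $\zeta$ a large multiple of the projection of $a$ onto $E^\perp$, we achieve $a^\top\zeta>0$ without changing the function on $\mathcal C$. These properties persist under small changes, so we may take the $k+1$ vectors $\zeta$ from our dense sequence.

For large $j$, the normal cone of each vertex of $P_j+Z_j$ lies on one side of each of the $k+1$ hyperplanes $\zeta^\perp$. For a vertex of $\Psi_{P_j+Z_j}(\bar c)$ this is always the negative side. Suppose that an edge $e=(p,q)$ leads from the negative to the positive side of one of these hyperplanes. Then $N_e\subset\zeta^\perp$, so $q-p=\lambda\zeta$. For $c$ in the interior of the normal cone of $q$, both $c^\top(q-p)$ and $c^\top\zeta$ are positive. Thus $\lambda>0$, and $e$ is not descending.

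A descending path starting in $\Psi_{P_j+Z_j}(\bar c)$ therefore ends at a local optimal solution whose normal cone is on the negative side of all $k+1$ hyperplanes. This solution is optimal for some $c\in\mathcal C$, and $c$ must lie in the simplex. Hence $\mathcal N_j(W)\ge1$. ∎

Although they cannot be avoided in general, spurious traps are shallow. Let $\bar c$ be nonstationary, and choose $v\in L$ with $v^\top H(\bar c)\nabla f(y(\bar c))<0$. By Lemma 2.1, replacing a nearby $c$ with $c+t\sqrt{\varepsilon_j}\,v$, for a large fixed $t$, decreases $f$ and moves the follower's solution by only $O(\sqrt{\varepsilon_j})$. So points that are optimal within a radius $\delta_j$, where $\delta_j/\sqrt{\varepsilon_j}\to\infty$, cannot produce a spurious trap. What fails under polyhedral approximation is optimality in arbitrarily small neighborhoods, which is the property tested by tangent cone conditions such as those in [9].

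One question remains open. For $k=1$, the grid value (8) is the least possible over all approximating sequences of the ball, in the sense of Corollary 2.2(i). We do not know whether this is also true for $2\le k\le m-2$. The proof of Lemma 2.3 does not extend, because with two or more parameters a descending path may be able to bypass the ascending edges.
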